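# A Superpolynomial Lower Bound for Simplex Paths with the Cone Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamura, Takehara, Fukuda, Fujishige and Kojima showed that, under nondegeneracy, their dual interior primal simplex method never follows an edge lying in the cone spanned by the earlier edges. We prove that no simplex method with this property has a pivot count polynomial in the number of constraints. For every large $n$ there are a simple polytope with at most $n$ facets and an objective such that every increasing path with the property, from the worst vertex to the best, has $n^{\Omega(\log n/\log\log n)}$ edges. For fixed $\delta>0$, the same holds for concatenations of $n^{1-\delta}$ such paths. Earlier lower bounds apply to the smaller class of shadow paths. We do not bound the encoding length of the polytopes.

## 1. Introduction.

We consider the linear program

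$$P\qquad \text{maximize } c^Tx \quad\text{subject to } x\in X,$$

where $X\subset R^d$ is a $d$-dimensional polytope with $n$ facets. A simplex method follows an *increasing path*: a sequence $x^1,\dots,x^M$ of vertices, consecutive ones adjacent, along which $c^Tx$ strictly increases. Put $g^p=x^{p+1}-x^p$, and let $C_p$ be the convex cone generated by $g^1,\dots,g^{p-1}$. We say that a path has the *cone property* if

$$g^p\notin \operatorname{int} C_p\qquad\text{for every }p,\tag{1.1}$$

the interior being taken in $R^d$.

Tamura, Takehara, Fukuda, Fujishige and Kojima [9, Theorem 4 and Corollary 5] found this property in their dual interior primal simplex (DIPS) method. Under nondegeneracy they obtained the stronger statement $g^p\notin C_p$. Such a method never returns to a direction it has used, or to a mixture of such directions. One may hope that some pivot rule combines this kind of progress with a polynomial bound. We show that none does.

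**Theorem 1** *There is a constant $C$ with the following property. For all integers $\ell\ge2$ and $k\ge1$ there are a simple polytope $X$ with at most $k\,\ell^{C\ell}$ facets and an objective $c$, nonconstant on every edge, such that every increasing path from the minimizer to the maximizer that is a concatenation of at most $k$ paths with the cone property has at least $\ell^{\ell^2}$ edges.*

Fix $0<\delta\le1$. Taking $k=\lfloor n^{1-\delta}\rfloor$ and the largest $\ell$ with $\ell^{C\ell}\le n^\delta$ gives the bound $n^{\Omega(\log n/\log\log n)}$ with at most $n$ facets.

The DIPS method follows a parametric, or shadow, path in the sense of Gass and Saaty [4]. Exponentially long shadow paths were constructed by Murty [8] and Goldfarb [5]. Black [2] made every shadow path from a prescribed vertex exponentially long. Black and Xue [3] did so for every shadow path from the minimizer to the maximizer.

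These bounds are larger than ours, but they do not extend to (1.1). A path has the cone property whenever its ratios $w^Tg^p/c^Tg^p$ increase for some $w$, and such a path may run through the interior of the shadow. On a combinatorial $d$-cube, including those of [5] and [7], every generic $w$ admits such a path with at most $d$ edges (Theorem 7). We know of no earlier superpolynomial bound for paths with the cone property. For comparison, unrestricted increasing paths of length $n^{O(\log n)}$ always exist (Kalai [6]).

To describe the construction, regard the objective as time. A chain of folding inequalities, as in Klee and Minty [7] and Amenta and Ziegler [1], produces a long path. One can shorten it by letting a folded variable rest above its lower bound. We attach to each folded variable a *toll*, which is a smaller copy of the whole construction, and we run the chain through many laps. The parts fit together as follows.

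(a) While a variable is at its bound, other inequalities shield its toll. A variable that rests exposes the toll, which must then be crossed.

(b) The edges that lead around a toll are too steep to be used.

(c) Resting from one lap to the next bends the path the wrong way.

Every lap is therefore expensive, although all laps share the same tolls.

Section 2 carries this out for a fixed $w$. Section 3 removes the dependence on $w$ and proves Theorem 1. There we borrow from [3] the idea of combining transformed copies of one polyhedron so that every direction is bad for some copy. Section 4 compares the two classes of paths.

## 2. Traps and Their Composition.

We work with polyhedra in $R\times R^N$. Points are written $(t,x)$, the coordinate $t$ is called *time*, and $\|\cdot\|$ is the maximum norm. An edge, bounded or not, on which $t$ is nonconstant has a *velocity* $dx/dt$. The edge is *$R$-slow* if its velocity has norm at most $R$. Edges with constant time are never slow.

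A *walk* over an interval is a continuous piecewise linear function $x(t)$ whose graph lies on edges of the polyhedron. Its *corners* are the interior times at which the velocity changes. It is *$R$-slow* if its edges are, and *$w$-convex* if $w^Tx(t)$ is a convex function.

Let $W\subset R^N$ be a full-dimensional box. A finite system of linear inequalities with solution set $Q$ is a *trap* for $(W,R,T)$ if there are a nonsingular matrix $A$, a vector $b$ with $Ab>0$, a number $\tau>0$ and a set $K\subseteq Q$ satisfying three conditions.

**Condition 1** The system includes
$$A(x-tb)\ge0,\qquad A(x+tb)\ge0.\tag{2.1}$$
The two *rays* $\{(t,|t|b):|t|\ge\tau\}$ lie in $Q$, and no inequality outside (2.1) is tight at any of their points. The slack of every inequality strictly increases in the direction $(0,b)$. Every $w\in W$ is a combination of the rows of $A$ with positive coefficients.

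**Condition 2** The points of $K$ with $|t|\ge\tau$ are exactly those of the rays. Every $R$-slow edge that meets $K$ lies in $K$.

**Condition 3** For every $w\in W$, every $R$-slow $w$-convex walk over $[-\tau,\tau]$ whose graph lies in $K$ has at least $T$ corners.

Condition 1 gives $w^Tb>0$ for $w\in W$. By convexity, $(\xi,\max\{|\xi|,\tau\}b)\in Q$ for every $\xi$. Moving in the direction $(0,b)$, we obtain:
$$\text{if }\lambda>\max\{|\xi|,\tau\},\text{ all inequalities hold strictly at }(\xi,\lambda b).\tag{2.2}$$

Call $(N,n,T)$ *attainable* if there are a box $W$ and a number $\beta$ such that, for every $R$, there is a trap for $(W,R,T)$ with at most $n$ inequalities and $\|b\|\le\beta$. The system $x\ge|t|$ shows that $(1,2,1)$ is attainable.

**Theorem 2** *Suppose that $(N,n,T)$ is attainable. Let $m\ge2$ be even, let $D\ge2$ satisfy $2^D>T$, and put $N'=2+D+DN$. Then $(N',\,Dn+11mN',\,mT)$ is attainable.*

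The proof occupies the rest of this section. Fix $R$ and a trap $Q$ for $(W,R,T)$. Let $\eta>0$ be sufficiently small, and put
$$\theta=2^{-D},\qquad \varepsilon=\eta^4.$$
A homothety changes neither $A$, $b$ nor any velocity, so we may assume $\tau=\eta^3$. Constants in $O(\cdot)$ may depend on everything except $\eta$.

We need some functions of time. Put $L=2m+1$. For integers $|a|\le m$, call $[2a-\frac12,2a+\frac12]$ a *plateau*. Call the $2m$ unit intervals between plateaus *laps*. Let $Z(t)$ be the continuous function that equals $(-1)^a$ on plateau $a$, is affine on each lap, and equals $1$ for $|t|\ge2m$.

Let $H(t)=\sum_s|t-s|$, the sum being over the $4m$ breakpoints of $Z$. Both $H$ and $H+Z$ are convex. Choose $2D$ distinct numbers $r_j^\pm\in(0,\frac12)$ and put
$$\gamma_j^\pm(t)=\varepsilon\sum_{|a|\le m}\max\{|t-2a|,\ r_j^\pm\}\qquad(j=1,\dots,D).$$
These functions are even, convex and nonnegative, with breakpoints only inside plateaus. For $|t|\le L+3$ their values and slopes are $O(\varepsilon)$.

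The new trap $Q'$ has coordinates $u_1,u_2,z_1,\dots,z_D\in R$ and $y_1,\dots,y_D\in R^N$. We abbreviate
$$\begin{gathered}\xi_1=u_1-u_2,\qquad \xi_j=2z_{j-1}-1\quad(j\ge2),\\ f_j^\pm=\pm\xi_j+\gamma_j^\pm(t),\qquad \sigma_j^\pm=2f_j^\pm+\eta^2-\eta z_j,\end{gathered}\tag{2.3}$$
and write $f_j=\max\{f_j^+,f_j^-\}$ and $\sigma_j=\max\{\sigma_j^+,\sigma_j^-\}$. The system is

$$u_1\ge H(t)+Z(t),\qquad u_2\ge H(t),\qquad \xi_1\ge|t|-L-2,\tag{2.4}$$
$$z_j\ge f_j^\pm,\tag{2.5}$$
$$A(y_j-\sigma_j^\pm b)\ge0,\tag{2.6}$$
$$(\xi_j,y_j)\in Q,\tag{2.7}$$

for $j=1,\dots,D$ and both signs. We call (2.5) *gate* $j$, (2.6) its *shields*, and (2.7) its *toll*. Each convex function of $t$ is expanded into its linear pieces; for (2.6) this uses $Ab>0$. There are at most $Dn+11mN'$ inequalities. On $Q'$,
$$|\xi_j|\ge1\ \text{ implies }\ \xi_{j+1}\ge1.\tag{2.8}$$

The box $W'$ consists of the vectors whose entries lie in $[1,2]$ for $u_1$ and $u_2$, in $10^{-j}[1,2]$ for $z_j$, and in $\mu W$ for $y_j$. We choose $\mu>0$, depending only on $W$, $\beta$ and $D$, so that the part $w_j$ belonging to $y_j$ always satisfies
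$$0<w_j^Tb\le20^{-D-1}.\tag{2.9}$$

**Lemma 3** *After a translation of $x$, the system satisfies Condition 1 with $\tau'=L+4$ and a vector $b'$ bounded independently of $R$.*

**Proof.** For $|t|\ge L+3$ put
$$u_2=H(t),\qquad \xi_1=|t|-L-2,\qquad z_j=f_j^+,\qquad y_j=\sigma_j^+b.\tag{2.10}$$
In this range $\gamma_j^\pm=\varepsilon(2m+1)|t|$ and all $\xi_j\ge1$. So (2.10) has the form $x^0+|t|b'$, with $b'$ bounded as required. By (2.2) these points are feasible. For $|t|>L+3$, exactly the $N'$ inequalities named in (2.10) are tight.

The $x$-parts of these inequalities form a nonsingular block triangular matrix $A'$, the same for both signs of $t$. Each bounds its row of $A'x$ from below by a constant plus a positive multiple of $|t|$. Hence $A'b'>0$, and translation by $x^0$ gives (2.1).

Denote increments in the direction $(0,b')$ by $\Delta$. Then $\Delta u_1>\Delta u_2>0$, $\Delta z_j>\Delta\xi_j>0$ and $\Delta y_j=(2-\eta)\Delta z_j\,b$. So the slacks of (2.4) and (2.5) increase, and those of (2.6) increase by $2(\Delta z_j\mp\Delta\xi_j)Ab$. The slacks of (2.7) increase because $(\Delta\xi_j,\Delta y_j)$ is a positive combination of $(0,b)$ and the recession direction $(1,b)$.

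Finally, we check that every $w\in W'$ is positive on each extreme ray of $\{\Delta:A'\Delta\ge0\}$.

- Releasing a shield changes only $y_j$, and Condition 1 for $Q$ applies.
- Releasing $u_2$ raises $u_1$ and $u_2$ equally.
- Releasing $\xi_1$ raises $u_1$ and all $z_j$, and adds positive multiples of $b$ to all $y_j$.
- Releasing gate $j$ by one unit raises $z_j$ by $1$, changes $y_j$ by $-\eta b$, and acts on the later coordinates as in the preceding case.

By (2.9), each of these changes has positive value. □

Let $K_0$ be the set of points of $Q'$ with $|t|\le L+3$ at which each $j$ satisfies one of the following:

(i) $z_j=f_j$ and $y_j=\sigma_jb$;

(ii) $\theta\le z_j\le1$, and either $y_j=\sigma_jb$ or $(\xi_j,y_j)\in K$.

Let $K'$ be the union of $K_0$ and the two half-lines (2.10). At every point of $K_0$,
$$\sigma_j\ge|\xi_j|\ \Longrightarrow\ \sigma_j>\tau\ \text{ and }\ y_j=\sigma_jb,\tag{2.11}$$
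$$\sigma_j\le|\xi_j|\ \Longrightarrow\ z_j>f_j,\quad |\xi_j|\le\eta\ \text{ and }\ (\xi_j,y_j)\in K.\tag{2.12}$$

To verify this, note first that $z_j=f_j$ gives $\sigma_j=(2-\eta)f_j+\eta^2>\max\{|\xi_j|,\tau\}$. Next,
$$z_j\ge\theta\ \text{ and }\ \sigma_j\ge|\xi_j|\ \Longrightarrow\ |\xi_j|\ge\eta\theta-\eta^2-O(\varepsilon)>\tau.\tag{2.13}$$
If in this situation $(\xi_j,y_j)\in K$, then $y_j=|\xi_j|b$, and (2.6) forces $\sigma_j=|\xi_j|$. This proves (2.11).

If $\sigma_j\le|\xi_j|$, then $z_j>f_j$, so (ii) holds and $|\xi_j|\ge\sigma_j\ge2|\xi_j|-\eta$. If moreover $y_j=\sigma_jb$, then (2.1) forces $\sigma_j=|\xi_j|$, and $(\xi_j,y_j)$ lies on a ray by (2.13). This proves (2.12).

We now describe the slow edges. Let $E$ be an $R$-slow edge of $Q'$ containing a point $\pi\in K_0$. Call an inequality *active* if it is tight on all of $E$. Since time is nonconstant on $E$,

$$\text{no nonzero change of $x$ at fixed $t$ keeps all active inequalities tight.}\tag{$*$}$$

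Call $j$ *covered* if one of its shields is active. In that case (2.1) gives $\sigma_j\ge|\xi_j|$ on $E$. By (2.11), (2.2) and Condition 1, every active inequality containing $y_j$ bounds some $(Ay_j)_i$ from below by $(Ab)_i$ times $\sigma_j^\pm$ or $\pm\xi_j$. By $(*)$ there is one for each $i$. Thus $y_j=\sigma_jb$ on $E$.

A covered index $j$ is a *knot of type I* if shields of both signs are active. Then
$$2\xi_j=\gamma_j^--\gamma_j^+\quad\text{on }E.\tag{2.14}$$
It is a *knot of type II* if an inequality of its toll is active. Then $\sigma_j=|\xi_j|$ on $E$, and $|\xi_j|>\tau$ at $\pi$. This excludes type I and gives
$$\eta z_j=|\xi_j|+2\gamma_j^\pm+\eta^2\quad\text{on }E,\tag{2.15}$$
where the sign is that of $\xi_j$.

Call $j$ *exposed* if it is not covered. By $(*)$, the active inequalities of its toll then define either a vertex of $Q$ or an edge of $Q$ with nonconstant first coordinate. In the case of a vertex, $j$ is a *knot of type III*. In both cases a toll inequality is tight at $\pi$. So $\sigma_j\le|\xi_j|$ at $\pi$ by (2.11) and (2.2), and (2.12) applies.

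An index $j\ge1$ is *loose* if no inequality of gate $j$ is active. Exposed indices are loose. The index $0$ is *loose* if only one of the three conditions in (2.4) is active. One of the first two is always active, since otherwise raising $u_1$ and $u_2$ together would contradict $(*)$. If $0$ is not loose, then $\xi_1$ equals $Z(t)$ or $|t|-L-2$ on $E$.

The *variable* of a loose index $j\ge1$ is $z_j$. The variable of a loose index $0$ is the one of $u_1,u_2$ that is above its bound.

**Lemma 4** *The edge $E$ lies in $K'$; hence Condition 2 holds. If $E$ has loose indices $i_1<\dots<i_r$, $r\ge1$, then the following hold on $E$.*

(a) *Every loose $j\ge1$ has $\theta\le z_j\le1-\theta$ and $dz_j/dt=O(\varepsilon)$. If $0$ is loose, then $|\xi_1|\le1-\theta$ and $d\xi_1/dt=O(\varepsilon)$.*

(b) *The knots are $i_2,\dots,i_r$, each of type II or III, and one index $h>i_r$ of type I.*

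(c) *Every knot $j$ has $|\xi_j|\le2\eta$. Every other $j>i_1$ is covered and has $|\xi_j|\ge\theta$.*

**Proof.** There are at least as many knots as loose indices. Indeed, give the loose variables arbitrary increments at fixed $t$. Let every other $z_j$ follow an active inequality of its gate. Let $y_j$ follow active shields of one sign, follow its edge of $Q$, or stay at its vertex, as appropriate. All active inequalities remain tight provided one homogeneous linear equation holds for each knot. The claim follows from $(*)$.

Cut the sequence $1,\dots,D$ into *blocks* after each loose index. The block following a loose index belongs to that index; it is empty if the index is $D$. If $0$ is not loose, call the first block *leading*. Within a block,
$$\xi_{j+1}=\varphi(\xi_j)+O(\varepsilon),\qquad\text{where }\varphi(s)=2|s|-1.$$

Call $j$ *critical* if $|\xi_j|\le\eta$ at $\pi$. Knots and exposed indices are critical, by (2.12) and (2.14). Since $\varphi(0)=-1$ and $\varphi(\pm1)=1$, all indices following a critical one in its block have $|\xi_j|=1+O(\eta)$. So each block has at most one critical index.

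Let $j$ be critical in the leading block. By (2.8), $|\xi_1|<1$ at $\pi$, so $|d\xi_1/dt|\ge1$. Each gate doubles this speed up to $O(\varepsilon)$, and therefore
$$|d\xi_j/dt|\ge1.\tag{2.16}$$
This excludes types I and III. For type II, (2.15) would give $|dz_j/dt|\ge(1-O(\varepsilon))/\eta>R$. Thus the leading block has no knot. By the count above, every other block has exactly one.

Let $i$ be loose, and let $j$ be the knot of its block. At $\pi$, the value $\xi_{i+1}$ is within $O(\eta)$ of a zero of the iterate $\varphi^{j-i-1}$. For $s\ge1$, the zeros of $\varphi^s$ are the odd multiples of $2^{-s}$ in $(-1,1)$. Hence, up to $O(\eta)$, we have $z_i\in[2\theta,1-2\theta]$ if $i\ge1$, and $|\xi_1|\le1-2\theta$ if $i=0$. Likewise, every index of the block other than its knot has $|\xi|\ge2\theta-O(\eta)$.

If the block ends in a loose index $i'$, then $|\xi_{i'}|\le z_{i'}\le1-\theta$. So $i'$ cannot follow the knot, and it must be the knot. By (2.13) it is not of type I. The knot $h$ of the last block is not loose, so by (2.12) it is of type I. This proves (b).

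By (2.14), $d\xi_h/dt=O(\varepsilon)$. This bound passes backwards through the last block to $z_{i_r}$, or to $\xi_1$ if $i_r=0$. It passes to the preceding block by (2.15), or by the constancy of $\xi_j$ at a knot of type III, and so on. Thus the values estimated at $\pi$ change by only $O(\varepsilon)$ while $|t|\le L+3$. At $|t|=L+3$ all $\xi_j\ge1$ by (2.4) and (2.8), so an edge with a knot never reaches that time. This proves (a) and (c).

It remains to show $E\subseteq K'$. For $|t|\le L+3$, an index that is not loose satisfies (i), and a covered loose index satisfies (ii). An exposed index has $(\xi_j,y_j)\in K$ at $\pi$. If it is a knot, this point is constant. Otherwise it is a critical index of the leading block. By (2.16) its edge of $Q$ is then $R$-slow, and so lies in $K$.

Finally, if $E$ extends beyond $|t|=L+3$, it has no knots and no loose indices, and it coincides there with (2.10). Conversely, an edge meeting one of these half-lines beyond $|t|=L+3$ is that half-line. □

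**Lemma 5** *The system satisfies Condition 3 with $mT$ in place of $T$.*

**Proof.** Consider an $R$-slow $w$-convex walk in $K'$, where $w\in W'$. Lemma 4 applies to each of its pieces in $|t|\le L+3$.

We shall use the following *persistence* property. On a time interval where the first loose index $i_1$ stays the same, each $j>i_1$ is in one of three states:

- a loose knot, with $|\xi_j|\le2\eta$ and $z_j\ge\theta$;
- the last knot, with $|\xi_j|$ and $z_j$ both $O(\eta)$;
- not a knot, with $|\xi_j|\ge\theta$.

By continuity the state cannot change, nor can the sign of $\xi_j$ in the third state. The type of a loose knot cannot change either, since $|\xi_j|>\tau$ for type II and $|\xi_j|<\tau$ for type III. Hence $z_j$ for $j\ge\max\{i_1,1\}$, and $\xi_j,y_j$ for $j>i_1$, are fixed affine functions of the values $\gamma_1^\pm(t),\dots,\gamma_D^\pm(t)$ on that interval.

*Step 1: $\xi_1=Z(t)$ on $[-L,L]$.*

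Suppose first that the third inequality of (2.4) is tight somewhere in $[-L,L]$. While $\xi_1<-1$, no index is loose, by (2.8) and Lemma 4. So $\xi_1=|t|-L-2$ and $u_1=H+Z$ throughout $[-L,L]$. At $t=0$ the velocity of $u_1$ is unchanged, while those of $u_2$, of all $z_j$ and of all $w_j^Ty_j$ drop. This contradicts convexity.

Therefore $\xi_1\ne Z(t)$ can occur only when $0$ is loose. Let $J$ be a component of $\{t\in[-L,L]:\xi_1\ne Z(t)\}$. On $J$ we have $|\xi_1|\le1-\theta$ and $d\xi_1/dt=O(\varepsilon)$, whereas $Z$ has slope $\pm2$ on laps. Starting from a point of $J$ in a lap, $|Z-\xi_1|$ grows in one time direction until a plateau is reached. Hence $J$ contains a whole plateau, say plateau $a$.

Let $i$ be the last loose index and $h$ the last knot on $J$. At each of the two times $2a+r_h^\pm$, the slope of $\gamma_h^\pm$ rises by $\varepsilon$, and no other function of time in the system has a breakpoint. By (2.14), the velocity of $\xi_h$ jumps by $\mp\varepsilon/2$. So the velocity of the variable of $i$ jumps by an amount $\Delta\ne0$ that has opposite signs at the two times. Consider the time at which $\Delta<0$.

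For $j>i$, the velocity of $z_j$ jumps by at most $2^{j-i}|\Delta|$ in absolute value. This includes $j=h$, where $z_h=(\gamma_h^++\gamma_h^-)/2$. The jump for $y_j$ is $(2-\eta)b$ times that for $z_j$. All remaining coordinates have jumps $O(\eta)|\Delta|$, because a knot of type II transmits a jump backwards with factor $\eta$, and a knot of type III transmits none.

Using (2.9), the slope of $w^Tx(t)$ therefore changes by at most
$$|\Delta|\Big(-10^{-i}+\sum_{j>i}2\cdot10^{-j}2^{j-i}+2^{D+2}\,20^{-D-1}+O(\eta)\Big)\le|\Delta|\Big(-\tfrac14\,10^{-i}+O(\eta)\Big)<0.$$
This again contradicts convexity.

*Step 2: every lap contains at least $T$ corners in its interior.*

Suppose that no index is loose during the lap. Then $z_D=|\varphi^{D-1}(Z(t))|+O(\varepsilon)$. The main term takes the values $1$ and $0$ alternately at $2^D+1$ times, so there are at least $2^D-1\ge T$ corners.

Otherwise let $j\ge1$ be the least index that is loose at some time in the lap. Let $J$ be a component of the set of times in the lap at which $z_j>f_j$. On $J$ we have $\theta\le z_j\le1-\theta$, while $z_j\ge1$ at the ends of the lap. Thus $J$ lies in the interior of the lap, and $z_j=f_j$ at both ends of $J$.

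No gate $i<j$ changes its tight inequality during $J$, since this would give $|\xi_j|\ge1-O(\varepsilon)>z_j$. Hence $u_1$, $u_2$ and all $z_i,y_i$ with $i<j$ are affine on $J$. So is $\xi_j$, and its speed is at least $1$. Since $dz_j/dt=O(\varepsilon)$, the maximum $f_j$ is attained by different signs at the two ends of $J$. Therefore $\xi_j$ sweeps across $[-\theta/2,\theta/2]$.

On the subinterval where $|\xi_j|\le\tau$, the index $j$ is exposed by (2.13), and $(\xi_j,y_j)\in K$ by (2.12). Regarded as a function of $\xi_j$, the vector $y_j$ is thus an $R$-slow walk of $Q$ over $[-\tau,\tau]$ with graph in $K$.

The functions $\gamma_i^\pm$ are affine on the lap. By persistence, every coordinate other than $y_j$ is affine on $J$. Hence the inner walk is $(w_j/\mu)$-convex, whichever way $\xi_j$ moves. Condition 3 for $Q$ gives $T$ corners.

There are $2m$ laps, so the walk has at least $mT$ corners. □

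Lemmas 3, 4 and 5 prove Theorem 2.

## 3. From Convex Walks to the Cone Property.

A *funnel* is a polyhedron
$$\{(t,x):a_i^Tx\le\alpha_i+\beta_it\ \text{ for all }i\},\qquad \alpha_i,\beta_i>0,$$
with bounded sections at each fixed time, together with a *window* $[t_0,t_1]$, where $0<t_0<t_1$. Given $w$, the *slope* of an edge with velocity $v$ is $w^Tv$.

**Theorem 6** *Suppose that $(N,n,T)$ is attainable. Then there are a vector $w\ne0$ and a funnel $G$, with at most $n+1$ inequalities and no edge of constant time, such that every $w$-convex walk over the window whose slopes are at most $1$ has at least $T$ corners.*

**Proof.** Let $\omega$ be the shortest side of $W$, and put $\rho=\omega2^{-n-2}$. For fixed $g\ne0$ and uniformly random $w\in W$, the probability that $|w^Tg|<\rho\|g\|$ is at most $2\rho/\omega$.

Choose $B$ with $2w^Tb+2\le B$ for all $w\in W$ and $\|b\|\le\beta$. Take a trap $Q$ with $R=B/\rho$. It has at most $2^n$ edges, so some $w\in W$ satisfies $|w^Tg|\ge\rho\|g\|$ for the $x$-part $g$ of every edge direction. Consequently,
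$$\text{every edge of $Q$ whose slope has absolute value at most $B$ is $R$-slow.}\tag{3.1}$$
Also, $w^Tx$ is nonconstant on every edge of $Q$ with constant time.

Add to $Q$ the *cap*
$$w^T\big(x-(\tau+1)b\big)\le(2w^Tb+3)(t+\tau+1).$$
By Condition 1, the resulting polyhedron $G$ has bounded sections. Its unique point of least time is the simple vertex $o=(-\tau-1,(\tau+1)b)$. One edge at $o$ continues the left ray and has slope $-w^Tb$. The others lie in the cap and have slope $2w^Tb+3$. All slacks strictly increase in the direction $(1,2b)$.

Change coordinates in three steps. Replace $x$ by $x-2tb$. Then replace $t$ by $t+s^Tx$, for a small generic vector $s$. Finally move the origin to an interior point close to $o$. Now $G$ has the form of a funnel, and no edge has constant time. There are finitely many edges, so we may take $s$ small enough for the following to hold.

- On an edge with nonconstant old time, old and new time increase together, and the new slope is within $\frac12$ of the old slope minus $2w^Tb$.
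- Strict inequalities between the old slopes of such edges are preserved.
- An edge of $Q$ with constant old time has a new slope of absolute value greater than $3w^Tb+1$.

Choose $t_0>0$ below the new time of every vertex other than $o$. Choose $t_1$ so large that the old time exceeds $\tau$ on the whole section at $t_1$.

A walk as in the statement starts on an edge at $o$. This edge is not in the cap, because its new slope would exceed $2$. So the walk starts along the left ray, and by convexity all its new slopes lie in $[-3w^Tb-\frac12,1]$.

Every edge of $Q$ that it uses therefore has an old slope in $[-w^Tb-1,\,2w^Tb+\frac32]$. These slopes are less than that of the cap, so the walk never meets the cap. By (3.1) and Condition 2, it is an $R$-slow walk in $K$. It is also $w$-convex in the old coordinates. Extend its first edge back to $o$ and apply Condition 3. □

The cone property supplies a separating hyperplane for each edge, and different edges may have different hyperplanes. In the next proof, some auxiliary funnels force all these hyperplanes to agree roughly in one coordinate.

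**Proof of Theorem 1.** Put $m=2\ell^\ell$ and $D=\ell^3$, so that $2^D>m^{\ell-1}$. Apply Theorem 2 a total of $\ell$ times, starting from $(1,2,1)$. We obtain an attainable triple with
$$2\le N\le(3D)^\ell,\qquad n\le(2+11m\ell)N,\qquad T=m^\ell\ge\ell^{\ell^2}.$$
Let $G$ and $w$ be given by Theorem 6.

*The copies of $G$.* For each $i\le N$ and sign $s\in\{1,-1\}$, take a nonsingular linear map $M_{i,s}$ whose $i$th output is $s\,w^Tx$ and whose other outputs have very small coefficients. Suppose that
$$\|h\|=1\quad\text{and}\quad s\,h_i\ge\tfrac13.\tag{3.2}$$
Then $h^TM_{i,s}v$ is as close as we wish to $(s\,h_i)\,w^Tv$, uniformly in $h$. So we can arrange that, for all edge velocities $v,v'$ of $G$ and all $h$ satisfying (3.2),
$$\begin{aligned}w^Tv>w^Tv'&\ \Longrightarrow\ h^TM_{i,s}v>h^TM_{i,s}v',\\ w^Tv>1&\ \Longrightarrow\ h^TM_{i,s}v>\tfrac14.\end{aligned}\tag{3.3}$$
Let $G_{i,s}$ be the image of $G$ under $(t,x)\mapsto(t,M_{i,s}x)$.

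*The test funnels.* For each vector $a=2e_i\pm e_j$ with $i\ne j$, choose a full-dimensional parallelepiped $\Pi_a$, centered at the origin, whose vertices are all within $\ell_1$-distance $\frac1{10}$ of $a$ or $-a$. The *test funnel* for $a$ has the sections $(1+t)\Pi_a$ and the window $[1,2]$. Its edge velocities are the vertices of $\Pi_a$.

*The polytope.* A *round* is the list consisting of all test funnels, then all $G_{i,s}$, and then one more test funnel, called *final*. Write $k$ rounds in succession as $F_1,F_2,\dots$. For a large number $\Lambda$, transform $F_j$ and its window by
$$(t,x)\mapsto(\Lambda^{2j}t,\ \Lambda^jx).$$
This multiplies its velocities by $\Lambda^{-j}$. The transformed windows are disjoint and occur in the listed order. Let $X_0$ be the intersection of all transformed funnels with a slab $0\le t\le t_{\max}$ containing all windows in its interior. It has at most $k\,\ell^{C\ell}$ facets for an absolute constant $C$.

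There is $\kappa>0$ such that, before the transformation, each section at a time $t\ge0$ lies between the balls of radii $\kappa(1+t)$ and $\kappa^{-1}(1+t)$ about the origin. Over the $j$th transformed window, the section of funnel $j$ therefore has radius $O(\Lambda^j)$. The section of every other funnel contains a ball of radius $\Omega(\Lambda^{j+1})$. Thus, for large $\Lambda$, the polytope $X_0$ coincides with funnel $j$ over its window, and all other inequalities hold strictly there.

*The lower bound in $X_0$.* Consider an edge path from $t=0$ to $t=t_{\max}$ along which $t$ never decreases. Suppose that it is a concatenation of at most $k$ paths with the cone property. It has at most $k-1$ junctions, so one of these paths crosses a whole round. We restrict attention to that path and that round. Over each window the path is a walk.

Write $v^p$ for the velocity of edge $p$ when it exists. Let edge $q$ meet the open window of some $G_{i,s}$ or of the final funnel. By (1.1), a nonzero functional $(h_0,h^q)$ is nonpositive on all earlier edges and nonnegative on edge $q$. Time increases on edge $q$ and on some earlier edge, so $h^q\ne0$. Normalize $\|h^q\|=1$. Then
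$$(h^q)^Tv^p\le(h^q)^Tv^q\qquad\text{whenever $p<q$ and $v^p$ exists.}\tag{3.4}$$

In the test funnel for $a$, the unscaled velocity of the path is within $\frac1{10}$ of $\chi_aa$ for some sign $\chi_a$. This sign does not depend on $q$. Edge $q$ lies in a funnel whose velocity scale is smaller by a factor of at least $\Lambda$. So, for large $\Lambda$, (3.4) gives
$$\chi_a\,a^Th^q\le\tfrac15\qquad\text{for all }a\text{ and all such }q.\tag{3.5}$$

Let $h^*$ be the vector belonging to the edge in the final funnel. Choose $i$ and $s$ with $s\,h_i^*=1$. For $a=2e_i\pm e_j$ we have $s\,a^Th^*\ge1$, so $\chi_a=-s$. Now (3.5) gives, for every $q$,
$$2s\,h_i^q\ge|h_j^q|-\tfrac15\qquad(j\ne i).$$
Since $\|h^q\|=1$, it follows that $s\,h_i^q\ge\frac25$. Thus all $h^q$ satisfy (3.2) for the same pair $(i,s)$.

Pull the walk in $G_{i,s}$ back to $G$. By (3.4) for consecutive edges and the first implication of (3.3), it is $w$-convex. By (3.4) for the final edge and the second implication of (3.3), its slopes are at most $1$ when $\Lambda$ is large. Theorem 6 shows that the path has at least $T$ edges.

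*Nondegeneracy.* Perturb the right-hand sides of $X_0$ slightly to obtain a simple polytope $X$. Then choose a generic objective $c$ sufficiently close to $t$. Along an increasing path from the minimizer to the maximizer of $c$, time never decreases, and it runs from its minimum to its maximum.

When the perturbation is removed, each edge of the path either collapses or becomes an edge of $X_0$ with the same direction. The cone property is inherited by subsequences of edge vectors and is unaffected by positive scaling. Hence the bound for $X_0$ applies to $X$. □

## 4. A Comparison with Shadow Paths.

The next observation shows that a long shadow path alone says little about the cone property. Here the slope of an edge $g$ is $w^Tg/c^Tg$.

**Theorem 7** *Let $X$ be combinatorially a $d$-cube. Suppose that $c$ is nonconstant on every edge and that no two edges at a vertex have equal slope. Then an increasing path with at most $d$ edges and strictly increasing slopes joins the minimizer of $c$ to the maximizer. This path has the cone property.*

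**Proof.** Let $F$ be the smallest face containing the current vertex and the maximizer. We maintain that the current vertex minimizes $w-\lambda c$ over $F$, where $\lambda$ is the last slope used. Initially $\lambda$ is a sufficiently large negative number.

Follow the increasing edge of $F$ with the least slope $\lambda'$. Then $\lambda'>\lambda$, and both ends of this edge minimize $w-\lambda'c$ over $F$. The old vertex and the maximizer are opposite in the cube $F$, so the new vertex shares a facet of $F$ with the maximizer. The dimension of $F$ therefore drops at every step.

A nonzero nonnegative combination of earlier edges has a smaller slope than the current edge. This gives (1.1). □

**Remark.** Theorem 1 makes no claim about unrestricted increasing paths, and hence none about diameters. We do not know whether its bound can be raised to an exponential one. The authors of [9] attribute to Tomizawa the statement that no two edges of the path are parallel, which is also a consequence of $g^p\notin C_p$. Our proof does not give a lower bound under that condition alone.

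## References

[1] Amenta, N., and Ziegler, G.M. (1999), "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics 223*: 57-90.

[2] Black, A.E. (2024), "Exponential lower bounds for many pivot rules for the simplex method," arXiv:2403.04886.

[3] Black, A.E., and Xue, L. (2026), "Any proof of polynomial Hirsch must be completely incoherent," arXiv:2607.11628.

[4] Gass, S., and Saaty, T. (1955), "The computational algorithm for the parametric objective function," *Naval Research Logistics Quarterly 2*: 39-45.

[5] Goldfarb, D. (1983), "Worst case complexity of the shadow vertex simplex algorithm," Technical Report, Columbia University.

[6] Kalai, G. (1992), "Upper bounds for the diameter and height of graphs of convex polyhedra," *Discrete & Computational Geometry 8*: 363-372.

[7] Klee, V., and Minty, G.J. (1972), "How good is the simplex algorithm?" in O. Shisha (ed.), *Inequalities III*, Academic Press, 159-175.

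[8] Murty, K.G. (1980), "Computational complexity of parametric linear programming," *Mathematical Programming 19*: 213-219.

[9] Tamura, A., Takehara, H., Fukuda, K., Fujishige, S., and Kojima, M. (1987), "A dual interior primal simplex method for linear programming," Report No. 344, October 1987.
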